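# Shortening the Horizon of a Feature Expectations Polytope: All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Apprenticeship Learning (AL), a Markov Decision Process (MDP) enters the objective only through its feature expectations polytope. We ask whether an MDP with $N$ transitions and effective horizon $H=1/(1-\gamma)$ can be replaced by a larger MDP that has the same polytope, up to scale, and a shorter horizon. We show that the worst-case answer is all or nothing. There are MDPs, with arbitrarily large $H$, for which every replacement of size $N^{o(\log N/\log\log N)}$ has horizon at least $H^{1-o(1)}$. In particular, no polynomial enlargement guarantees even horizon $H^{0.99}$. On the other hand, every MDP has a replacement of size $(N\log H)^{O(\log N)}$ whose horizon is only $O(N^4\log H)$. The lower bound comes from a pebble game with real values, and the upper bound from erasing the loops of a random walk in a suitable order.

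## 1 Introduction

The discount factor $\gamma$ of an MDP sets the time scale $H=1/(1-\gamma)$ on which the agent is evaluated. It also governs the cost of planning: value iteration needs on the order of $H$ sweeps to halve its error. One would therefore like to plan with a smaller discount factor, but lowering $\gamma$ usually changes which behavior is optimal.

In AL the reward is unknown, so a change of model has to be correct for all rewards at once. Abbeel and Ng (2004) assume that the reward is linear in known features, and search for a policy that matches the feature expectations of an expert. Zahavy, Cohen, Kaplan and Mansour (2019) identify this task with projecting a point onto the *feature expectations polytope* $\mathcal K$. They solve it by Frank-Wolfe methods whose linear oracle is a planner. Any other MDP with the same polytope could supply this oracle. It is thus natural to ask whether a long horizon is a property of the polytope, or only of the MDP that describes it.

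Known transformations shorten the horizon under additional assumptions. The Hoffman–Veinott transformation (Veinott 1969) produces horizon $T$ when every policy terminates within expected time $T$. Akian and Gaubert (2013) and Feinberg and Huang (2015) give an analogous reduction for average rewards when every policy quickly reaches a common state. Mustafin et al. (2025) lower the discount factor by an instance-dependent amount without adding states.

A second line of work changes the algorithm. Chatterjee et al. (2025) guess the values of $O(\sqrt n)$ states of an $n$-state Markov chain and obtain a subexponential number of Bellman updates. Their extension to MDPs chooses these states nondeterministically. On the negative side, Hertrich and Stargalla (2026) prove size lower bounds for acyclic circuits built from maxima, sums and positive scalings, a model that contains finite-horizon dynamic programming. These works do not determine how much horizon additional states can save.

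In this work we locate a threshold. **Below size $N^{o(\log N/\log\log N)}$, no fixed power of the horizon can be saved** (Theorem 4). This holds even when $H$ is far larger than the size of either MDP. **At size $(N\log H)^{O(\log N)}$, the horizon drops to $O(N^4\log H)$** (Theorem 7), with no assumption on mixing or on the transition probabilities. When $\gamma$ has polynomially many bits, the two sizes agree up to a factor $\log\log N$ in the exponent.

Both results rest on one observation: an MDP with the same polytope is a system of nonnegative linear identities between signed measures on the original states. Its size is controlled by the supports of these measures. Its horizon is controlled by the time needed to expand the identities.

## 2 Preliminaries

An MDP $M$ has a finite state set $S$, a finite nonempty set of actions at each state, transitions $P$, a discount factor $\gamma\in(0,1)$, an initial distribution $D$, and features $\phi(s,a)\in\mathbb R^k$.

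**Definition 1 (Size and horizon).** The *size* $N$ of $M$ is the number of triples $(s,a,s')$ with $P(s'\mid s,a)>0$. Its *horizon* is $H=1/(1-\gamma)$.

The occupancy measure of a policy $\pi$ is $x^\pi_{s,a}=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$. Its feature expectations are $\Phi(\pi)=\sum x^\pi_{s,a}\phi(s,a)$.

**Definition 2 (The polytope; Zahavy et al. 2019).** $\mathcal K(M)$ is the convex hull of the vectors $\Phi(\pi)$ over deterministic stationary policies.

**Definition 3 (Equivalence).** $M'$ is *equivalent* to $M$ if $\mathcal K(M')=\lambda\mathcal K(M)$ for some $\lambda>0$.

Equivalent MDPs pose the same AL problems once the expert's vector is rescaled. Placing features on state-action pairs is only a convenience. Inserting a state after every action and using discount $\sqrt\gamma$ gives an equivalent MDP with state features, and at most doubles the size and the horizon.

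Let $e_s\in\mathbb R^S$ be the unit vector of $s$, and define

$$F_{s,a}=e_s-\gamma P(\cdot\mid s,a),\qquad Fx=\sum x_{s,a}F_{s,a}.$$

The *mass* of $g\in\mathbb R^S$ is $m(g)=\sum_s g(s)$. Thus $m(F_{s,a})=1/H$ and $\|F_{s,a}\|_1\le2$.

**Theorem 1 (see Altman 1999, Chapter 3).** *The occupancy measures of all randomized, history-dependent policies form the polytope $\{x\ge0:Fx=D\}$. Its vertices are the occupancy measures of the deterministic stationary policies. For such a policy $\pi$, the only point of this polytope supported on the pairs $(s,\pi(s))$ is $x^\pi$.*

## 3 Flow formulation of equivalence

We first extract identities from an equivalent MDP. We call $M$ *tabular* if its features are the indicators of the state-action pairs, so that $\Phi(\pi)=x^\pi$. The proof uses potential-based shaping (Ng, Harada and Russell 1999).

**Lemma 2.** *Let $M$ be tabular, and let $M'$ be equivalent to it, with size $N'$ and horizon $H'$. Delete the states of $M'$ that no policy reaches. There are vectors $g_i\in\mathbb R^S$ and $y_0,y_{i,a}\ge0$ such that, for every state $i$ and action $a$ of $M'$,*

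$$D=Fy_0+\sum_jD'(j)g_j,\qquad g_i=Fy_{i,a}+\gamma'\sum_jP'(j\mid i,a)g_j. \tag{1}$$

*Moreover, for every deterministic stationary policy $\pi$ of $M$ there is such a policy $\pi'$ of $M'$ with the following properties.*

1. *The vector $y_0$ is supported in $\operatorname{supp}x^\pi$. For every $i$ that $\pi'$ reaches, so is $y_{i,\pi'(i)}$, and $g_i=Fx_i$ for some $x_i\ge0$ supported there.*
2. *The states $i_0,i_1,\dots$ visited by $\pi'$ satisfy $\mathbb E[\gamma'^{\,t}\|g_{i_t}\|_1]\le1/6$ for $t=\lceil2N'H'\rceil\lceil\log_2(12H)\rceil$.*

*Proof.* Rescale the features so that $\mathcal K(M')=\mathcal K(M)$. Let $\mathcal K_i$ be the polytope of $M'$ started at $i$. Changing a policy only after one positive-probability history that ends at $i$ shows that $\mathcal K(M)$ contains a translate of a positive multiple of $\mathcal K_i$. Hence $F$ is constant on $\mathcal K_i$.

Let $\ell_i$ be the coordinatewise minimum of $\mathcal K_i$, and let $g_i$ be the value of $F$ on $\mathcal K_i-\ell_i$. Put

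$$y_0=\sum_jD'(j)\ell_j,\qquad y_{i,a}=\phi'(i,a)+\gamma'\sum_jP'(j\mid i,a)\ell_j-\ell_i .$$

We have $\sum_jD'(j)\mathcal K_j=\mathcal K(M)$ and $\phi'(i,a)+\gamma'\sum_jP'(j\mid i,a)\mathcal K_j\subseteq\mathcal K_i$. Taking coordinatewise minima gives $y_0,y_{i,a}\ge0$, and applying $F$ gives (1).

The vertex $x^\pi$ is attained by a deterministic stationary $\pi'$. Let $x_i+\ell_i$ be its feature expectations from $i$. Then $x_i\ge0$, $Fx_i=g_i$, and

$$x^\pi=y_0+\sum_jD'(j)x_j,\qquad x_i=y_{i,\pi'(i)}+\gamma'\sum_jP'(j\mid i,\pi'(i))x_j.$$

All terms are nonnegative, which proves the first property.

Start $\pi'$ at any state and let $\mu_t=\mathbb E[\gamma'^{\,t}\|x_{i_t}\|_1]$. The process $\gamma'^{\,t}\|x_{i_t}\|_1$ is a nonnegative supermartingale. So $\mu_t$ is nonincreasing, and the first visit to a state $j$ contributes at most $\mu_0$ to $\sum_t\mu_t$. All visits to $j$ together contribute at most $H'\mu_0$. Thus $\sum_t\mu_t\le N'H'\mu_0$, and $\mu_t$ halves every $\lceil2N'H'\rceil$ steps. From $D'$ we have $\mu_0\le H$. Since $\|g_i\|_1\le2\|x_i\|_1$, the second property follows. ∎

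Conversely, identities can be assembled into an MDP. Fix an integer $r\ge1$ and finite sets $\mathcal B\subseteq\mathcal G\subseteq\mathbb R^S$ of vectors with positive mass, where $\mathcal B$ contains every $e_s$.

**Definition 4 (Derivation).** A *derivation* for a deterministic stationary policy $\pi$ is a finite set of symbols. Each symbol carries a vector $g\in\mathcal G$ and an identity

$$g=c_0F_{s,\pi(s)}+\sum_i c_ig_i,\qquad c_0,c_i\ge0 .$$

The $g_i$ are the vectors of at most $r$ designated symbols, and at most two of them lie outside $\mathcal B$. Every $e_s$ must be carried by some symbol.

A derivation defines a Markov chain on its symbols. The chain moves to the $i$-th designated symbol with probability $c_im(g_i)/m(g)$ and otherwise terminates. The *lifetime* of a symbol is the expected number of steps from it until termination.

**Lemma 3.** *Let $T\ge2$ be an integer. Suppose that every deterministic stationary policy of $M$ has a derivation with all lifetimes at most $T/2$. Then there is an MDP $M'$ with horizon $T$, size $N(|\mathcal G|T)^{O(1)}(|\mathcal B|T)^{O(r)}$, and $\mathcal K(M')=\mathcal K(M)/(HT)$. If the features of $M$ lie in $[0,1]^k$, so do those of $M'$.*

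*Proof.* Normalize all vectors of $\mathcal G$ to mass one. The states of $M'$ are the pairs $(g,\tau)\in\mathcal G\times\{1,\dots,T\}$ and a sink with zero features. The initial state is $(e_s,T)$ with probability $D(s)$, and $\gamma'=1-1/T$.

An action at $(g,\tau)$ names a pair $(s,a)$ and at most $r$ states $(g_i,\tau_i)$, at most two of them with $g_i\notin\mathcal B$. It is available if the system

$$g=p_0HF_{s,a}+\sum_ip_ig_i,\qquad\sum_ip_i\tau_i\le\tau-1,\qquad p\ge0 \tag{2}$$

has a solution, in which case we fix one. Taking masses gives $p_0+\sum p_i=1$. As in the Hoffman–Veinott transformation, the action has features $p_0\phi(s,a)/\tau$ and moves to $(g_i,\tau_i)$ with probability $p_i\tau_i/(\gamma'\tau)$. These probabilities sum to at most one, and the rest goes to the sink. We repeatedly delete states that have no action and actions that name a deleted state. The size bound follows by counting the lists of named states.

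Consider the derivation for $\pi$, and label a symbol of lifetime $l$ by $\tau=\lceil2l\rceil\le T$. Its identity solves (2), because $\sum p_i\tau_i\le2(l-1)+1\le\tau-1$. Raising its own label to $T$ preserves feasibility. Hence these states and the initial states survive, and some policy of $M'$ names only pairs $(s,\pi(s))$.

For any policy of $M'$, let $y_{s,a}$ be the expected discounted sum of $p_0/\tau$ over the steps that name $(s,a)$. Assign the vector $g/\tau$ to the state $(g,\tau)$ and zero to the sink. Dividing the first equation of (2) by $\tau$ and telescoping gives $D/T=HFy$. So $HTy$ is an occupancy measure of $M$, and the policy has feature expectations $\sum y_{s,a}\phi(s,a)\in\mathcal K(M)/(HT)$. For the policy constructed from $\pi$, Theorem 1 gives $HTy=x^\pi$, which proves the reverse inclusion. ∎

## 4 Small MDPs keep the horizon

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every integer $d\ge2$ there is an $N=d^{\Theta(d)}$ such that, for every $H\ge N^d$, some MDP $M$ of size $N$ and horizon $H$ satisfies this bound: for all $c\ge1$, every MDP of size at most $N^c$ that is equivalent to $M$ has horizon*

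$$H'\ge H^{1-Cc/d}.$$

Here $d=\Theta(\log N/\log\log N)$. For a Markov chain, a function $U$ with $F_u\cdot U\le0$ at every state $u$ cannot be positive anywhere. We construct a chain on which we can pretend, for a very long time, that a positive such function exists, provided that the opponent remembers only a few of its values. This is an existential pebble game in the sense of Kolaitis and Vardi (1995), with real values and a limited number of rounds.

### 4.1 A pebble game on a tree

Let $b=8d^2$ and $R\ge4b$. View $[b]^d$ as the leaves of a complete $b$-ary tree, with the leaves at level $0$ and the root at level $d$. The level-$\ell$ ancestor of a leaf is determined by its coordinates $\ell+1,\dots,d$.

A leaf $\sigma$ has $\Delta=d(b-1)$ neighbors $\sigma^1,\dots,\sigma^\Delta$, each obtained by changing one coordinate. We list them by the changed coordinate, and put $\theta_i=R^{-\ell}$ if $\sigma^i$ changes coordinate $\ell$. Note that $\sum_i\theta_i\le1/2$.

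An opponent places pebbles on leaves and removes them, keeping at most $w\le d$ on the tree at any time.

**Lemma 5.** *For the first $R^d/(dR)^w$ placements, one can maintain online a function $\psi:[b]^d\to[0,3dR^d]$ with the following properties. Its values never decrease, and the value of a leaf does not change while the leaf is pebbled. Right after $\sigma$ is pebbled, the numbers $f_i=\theta_i(\psi(\sigma^i)-\psi(\sigma))$ satisfy*

$$|f_i|\le6w,\qquad\sum_if_i\ge1 .$$

*Proof.* A node is *occupied* if its subtree contains a pebble. The root always counts as occupied, and every node counts as its own ancestor. Each occupied node has a height, initially $0$ at the root. We let $\psi(\sigma)$ be the height of the lowest occupied ancestor of $\sigma$.

The *deficit* of an occupied non-root node is the height of its parent minus its own height. A node at level $\ell$ is *ripe* if it has an occupied child with deficit at least $2wR^\ell$.

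When $\sigma$ is pebbled, each newly occupied node copies the height of its parent. If $\sigma$ has a frozen ancestor, nothing else happens. Otherwise let $p$ be its highest ripe ancestor, or $p=\sigma$ if there is none. If $p$ is the root, we give up. If $p$ has level $\ell<d$, we *freeze* it and add $R^{\ell+1}$ to the heights of all its proper ancestors. We call $R^{\ell+1}$ the *cost* of the freeze. A node stays frozen until it ceases to be occupied.

**The values.** Deficits are nonnegative and do not decrease. Hence $\psi$ does not decrease, even when a pebble is removed. The heights of leaves never change.

Let $q$ have level $\ell$. The deficit of a child of $q$ grows only when a proper descendant of $q$ is frozen. At that moment $q$ is not ripe, and the increment is at most $R^\ell$. So this deficit is at most $(2w+1)R^\ell$. Summing over levels, the values of $\psi$ below an occupied node of level $\ell$ lie in an interval of length $6wR^\ell$. This gives $|f_i|\le6w$.

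The neighbors of $\sigma$ lie in disjoint subtrees, rooted at the siblings of its ancestors. At most $w$ of these siblings are occupied, and every unoccupied one gives $f_i\ge0$. The leaf $\sigma$ has a frozen ancestor at some level $\ell$, whose deficit is at least $R^{\ell+1}$. That ancestor has at least $b-w$ unoccupied siblings, and each gives $f_i\ge1$. Therefore $\sum f_i\ge b-w-6w^2\ge1$.

**The cost.** We prove the following claim by induction on $j\le w$. Let $X$ be a union of subtrees rooted at level $\ell-1$, where $1\le\ell\le d$. Consider a time interval throughout which $X$ holds at most $j$ pebbles, and in which $\tau$ pebbles are placed in $X$. Then the freezes of nodes in $X$ during this interval cost at most

$$(dR)^j\tau+2jR^\ell. \tag{3}$$

For $j=0$ there are no such freezes. Let $j\ge1$. Freezes of leaves cost at most $R\tau$. Consider a freeze of a node $p$ in $X$ at level $i\ge1$, and a child $v$ that makes $p$ ripe.

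If $v$ has been occupied since the start of the interval, then so has $p$. A node is frozen at most once per period of occupation, so there are at most $j$ such freezes at level $i$.

Otherwise $v$ became occupied during the interval, with deficit zero. Its own freeze contributes at most $R^i$ to its deficit. The rest, at least $(2w-1)R^i$, is the cost of freezes in the subtrees of its siblings. While $v$ is occupied, those subtrees hold at most $j-1$ pebbles. Let $\tau'$ be the number of placements in them between the arrival of $v$ and the freeze of $p$. The induction hypothesis gives $(2w-1)R^i\le(dR)^{j-1}\tau'+2(j-1)R^i$, and hence

$$R^i\le(dR)^{j-1}\tau'. \tag{4}$$

Different freezes at level $i$ are charged to disjoint sets of placements. So level $i$ costs at most $R(dR)^{j-1}\tau+jR^{i+1}$. Summing over $0\le i<\ell$ proves (3).

The argument for (4), with $i=d$ and $j=w$, shows that the root cannot become ripe within $R^d/(dR)^w$ placements. By (3), its height stays at most $(2w+1)R^d\le3dR^d$. ∎

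### 4.2 A sparse Markov chain

The states of the chain are the $n=\Delta b^d$ pairs $(\sigma,i)$ with $1\le i\le\Delta$. Put $s_i=1-\sum_{j<i}\theta_j\in[1/2,1]$. From $(\sigma,i)$ the chain moves to $(\sigma^i,1)$ with probability $\theta_i/s_i$. Otherwise it moves to $(\sigma,i+1)$, where $(\sigma,\Delta+1)$ means $(\sigma,1)$.

Let $N=2n^4$. Given $H\ge N^d$, define $R$ by $H=16d\Delta R^d$. Then $R\ge N/(16d\Delta)\ge\max(4b,24\Delta)$. We call a state pebbled when its leaf is pebbled.

**Lemma 6.** *For the first $R^d/(dR)^w$ placements, one can maintain online values $U(u)\in[1/2,3/2]$ on the pebbled states. They stay fixed while the state is pebbled, and $F_u\cdot U\le0$ whenever the support of $F_u$ is pebbled.*

*Proof.* When $\sigma$ is pebbled, take the $f_i$ from Lemma 5 and let $\bar f\ge1/\Delta$ be their average. Set

$$V(\sigma,i)=\psi(\sigma)+\frac1{s_i}\sum_{j\ge i}(f_j-\bar f),\qquad U=1+\frac V{8dR^d}.$$

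The formula gives $\psi(\sigma)$ for both $i=1$ and $i=\Delta+1$. Also $|V|\le3dR^d+24w\Delta\le4dR^d$, so $U\in[1/2,3/2]$. Substitution gives

$$\frac{\theta_i}{s_i}\psi(\sigma^i)+\frac{s_{i+1}}{s_i}V(\sigma,i+1)-V(\sigma,i)=\frac{\bar f}{s_i}\ge\frac1\Delta .$$

Whenever $\sigma^i$ is pebbled, $V(\sigma^i,1)$ equals the current value of $\psi(\sigma^i)$, which can only have increased. Thus $(PV-V)(u)\ge1/\Delta$ whenever $u$ and its successors are pebbled. It follows that

$$F_u\cdot U=\frac{(PU)(u)}H-(PU-U)(u)\le\frac3{2H}-\frac1{8d\Delta R^d}<0.\qquad∎$$

### 4.3 From size to pebbles

We now hide the chain inside an MDP, so that remembering one of its states costs a factor $n$ in size. This step is modeled on relativization in proof complexity (Dantchev and Riis 2003; Atserias, Lauria and Nordström 2016).

*Proof of Theorem 4.* The states of $M$ are the pairs $(u,z)$, where $u$ is a state of the chain and $z\in[n]$ is a color. An action chooses a color for each of the two successors of $u$. The first coordinate then moves according to the chain and receives the chosen color. The initial state is $(u_0,1)$ for a fixed $u_0$, and the features are tabular. The size is $2n^4=N$.

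Let $M'$ be equivalent to $M$, with size $N'\le N^c$. Put $w=2\lceil11c\rceil\le24c$. We may assume $w\le d$, since otherwise the claim is trivial for $C\ge24$.

In each identity of (1), expand $Fy$ into multiples of the vectors $F_{s,a}$ and fix an order of the terms. There are at most $N'+1$ identities, each with at most $N+N'$ terms. The list of all terms and partial sums therefore has at most $8N^{2c}<n^{w/2}$ vectors.

Choose a uniformly random coloring $\chi$ of the chain with $\chi(u_0)=1$. A fixed vector with more than $w/2$ nonzero entries is supported on $\{(u,\chi(u))\}$ with probability at most $n^{-w/2}$. Fix a coloring for which this happens to no vector of the list.

Let $\pi$ always choose the colors given by $\chi$, and take $\pi'$ and $t$ from Lemma 2. All terms and partial sums in the identities used by $\pi'$ are supported on $\{(u,\chi(u))\}$. Hence each has at most $w/2$ nonzero entries. We identify $(u,\chi(u))$ with $u$. The vectors $F_{s,a}$ that occur then become the vectors $F_u$ of the chain.

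We play against the strategy of Lemma 6. First pebble $u_0$, so that $D\cdot U\ge1/2$. We expand $D$ by (1), one term at a time. To split a vector as $g=g'+g''$, keep only the pebbles needed for $\operatorname{supp}g$, and then pebble $\operatorname{supp}g'\cup\operatorname{supp}g''$. This uses at most $w$ pebbles and leaves $U$ unchanged on $\operatorname{supp}g$. So the value $g\cdot U$ splits as $g'\cdot U+g''\cdot U$. We continue with two copies of the game, one for each summand.

A copy that holds a multiple of $F_u$ ends, with value at most zero. A copy that holds a multiple of $g_i$ continues with the identity for $(i,\pi'(i))$, unless it has already followed $t$ transitions of $M'$. Each copy makes at most $1+w(t+1)(N+N')$ placements. If Lemma 6 covered this many placements, summing over the copies would give

$$\tfrac12\le\tfrac32\,\mathbb E\big[\gamma'^{\,t}\|g_{i_t}\|_1\big]\le\tfrac14 .$$

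This is impossible. Since $d\le R\le H^{1/d}$, we conclude that

$$1+w(t+1)(N+N')>\frac{R^d}{(dR)^w}\ge\frac{H^{1-2w/d}}{16d\Delta}.$$

Here $t=O(N'H'\log H)$. Each of $w,d,\Delta,N$ is at most $H^{1/d}$. Also $N'\le H^{c/d}$ and $\ln H\le dH^{1/d}$. Rearranging gives $H'\ge H^{1-O(c/d)}$. ∎

## 5 Logarithmic horizon at quasi-polynomial size

**Theorem 7.** *Every MDP of size $N\ge2$ and horizon $H\ge2$ is equivalent to an MDP of size $(N\log_2H)^{O(\log N)}$ and horizon $O(N^4\log H)$. The new transitions do not depend on the features, and features in $[0,1]^k$ remain in $[0,1]^k$.*

We first replace each transition distribution by a tree of depth $\ell=\lceil\log_2N\rceil$ with out-degrees at most two. The new states have zero features, and the discount factor becomes $\gamma^{1/\ell}$. This preserves the polytope and multiplies the horizon by at most $\ell$. We may thus assume that there are $n=O(N\log N)$ states and that every action has at most two successors.

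By Lemma 3, it suffices to give a derivation for each deterministic stationary policy $\pi$, using sets $\mathcal B,\mathcal G$ that do not depend on $\pi$. Fix $\pi$, and write $Q(u,v)=\gamma P(v\mid u,\pi(u))$ and $F_u=e_u-Q(u,\cdot)$. *The walk* moves according to $Q$ and dies with probability $1/H$ at each step. For a word $\omega$ over $S$, let $Q(\omega)=\prod_iQ(\omega_i,\omega_{i+1})$.

### 5.1 Erasing loops

Given a numbering $1,\dots,n$ of the states, let $h_v(u)$ be the probability that the walk from $u$ visits $v$ before any smaller state. Time $0$ counts as a visit. The random numbering in the next proof is the device behind least-element lists (Cohen 1997) and the cycle detection algorithm of Nivasch (2004).

**Lemma 8.** *Some numbering satisfies $\sum_vh_v(u)\le\kappa:=\mathrm e\ln n+2$ for every $u$.*

*Proof.* The sum is the expected number of running minima among the distinct states of the walk, listed by first appearance. Fix a trajectory and number the states uniformly at random. The $i$-th distinct state is a running minimum with probability $1/i$, independently over $i$. By Jensen's inequality,

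$$\mathbb E\sum_u\exp\Big(\sum_vh_v(u)\Big)\le n\prod_{i=1}^n\Big(1+\frac{\mathrm e-1}i\Big)\le\exp(\kappa).\qquad∎$$

Fix such a numbering, and define the regions $C_v=\{u:h_v(u)\ge1/41\}\subseteq\{v,\dots,n\}$. Every state lies in at most $K=\min(n,\lfloor41\kappa\rfloor)$ regions.

We record the walk in a word, which initially consists of its starting state. Suppose that the walk steps to $v$. If the word has the form $\alpha v\beta$, with all letters of $\beta$ in $C_v\setminus\{v\}$, we shorten it to $\alpha v$. Here $\beta$ may be empty. Otherwise we append $v$. This is a partial form of loop erasure (Lawler 1980).

**Lemma 9.** *There is an integer $L=O(n^{3.991}\log(nH))$, depending only on $n$ and $H$, such that from any starting state the word ever reaches length $L+1$ with probability at most $1/(8H)$.*

*Proof.* Call a factor $v\beta v$ of a word $\omega$ a *local loop* if all letters of $\beta$ lie in $C_v\setminus\{v\}$. It *covers* all its positions except the first. Let $Y_u(\omega)$ count the occurrences of $u$ that no local loop covers. Then $Y_u(\omega\omega')\le Y_u(\omega)+Y_u(\omega')$.

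During a local loop at $v$, erasures remove only letters larger than $v$. At the end of the loop, the recorded word therefore returns to what it was at the start. So after a trajectory $\omega$, the recorded word has length at most $\sum_uY_u(\omega)$.

Let $G$ satisfy $\Pr(G\ge i)=41^{-i}$ for integers $i\ge0$. Since $\mathbb E[1+2G]=1.05$, there is an absolute constant $\lambda_*\in(0,1]$ with

$$\mathbb E\exp(x(1+2G))\le1+1.1x\qquad(0\le x\le\lambda_*). \tag{5}$$

Put $\lambda=\lambda_*\exp(-1.1\kappa)$ and fix $u$. Define $\lambda_{u+1}=\lambda$ and $\lambda_v=\lambda_{v+1}(1+1.1h_v(u))$ for $v\le u$. By Lemma 8, all these numbers are at most $\lambda_*$.

A *Markov word in $X\subseteq S$* is a random word over $X$ whose law on nonempty words is proportional to $f(\omega_{\rm first})Q(\omega)f'(\omega_{\rm last})$, for some $f,f'\ge0$. We show by downward induction on $v\le u+1$ that every Markov word in $X\subseteq\{v,\dots,n\}$ satisfies

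$$\mathbb E\exp(\lambda Y_u)\le\exp(\lambda_v). \tag{6}$$

For $v=u+1$ we have $Y_u=0$. For $v\le u$, it suffices to condition on $u$ occurring and to consider the factor $\xi$ from its first to its last occurrence. This factor has the law of the walk from $u$, killed on leaving $X$ and cut at its last visit to $u$. So $\xi$ contains $v$ with probability at most $h_v(u)$. Conditioned on avoiding $v$, it is a Markov word in $X\setminus\{v\}$.

Now condition on $\xi$ containing $v$, and write $\xi=\alpha v\beta_1v\cdots\beta_jv\alpha'$, displaying every $v$. The weight of $\xi$ is a product over these pieces. Let $a$ and $a'$ be the total weights of the local and the nonlocal first-return loops at $v$ within $X$. The number of nonlocal loops in $\xi$ is geometric with ratio $a'/(1-a)$.

A nonlocal loop must leave $C_v$ before returning, which has probability at most $1-a$. It must then return to $v$ within $X$, which has probability at most $1/41$. The number of nonlocal loops is therefore stochastically dominated by $G$.

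If $v=u$, then $Y_u(\xi)$ is at most one plus the number of nonlocal loops, and (5) gives (6). If $v<u$, local loops contribute nothing to $Y_u$. Cut each nonlocal $\beta_i$ just before its first letter outside $C_v$. Condition on the number of nonlocal loops and on these letters. The resulting pieces, together with $\alpha$ and $\alpha'$, are independent Markov words in subsets of $X\setminus\{v\}$. Their number is dominated by $2+2G$. By induction and (5),

$$\mathbb E\exp(\lambda Y_u(\xi))\le\exp(\lambda_{v+1})\big(1+1.1h_v(u)\lambda_{v+1}\big)\le\exp(\lambda_v).$$

This proves (6).

The whole trajectory until death is a Markov word, equal to $\omega$ with probability $Q(\omega)/H$. Hence $\sum_\omega Q(\omega)\exp(\lambda Y_u(\omega))\le3H$, where the sum is over words with the given first letter. The probability that some prefix of the trajectory has $Y_u>L/n$ for some $u$ is thus at most $3nH\exp(-\lambda L/n)$. Take $L=\lceil(n/\lambda)\ln(24nH^2)\rceil$, and note that $1.1\mathrm e<2.991$. ∎

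### 5.2 Rounding

Loop erasure will give identities between sparse vectors whose entries depend on $\pi$. We round these entries to a grid and account for each error exactly, using vectors with at most two nonzero entries.

For $u\ne v$, let $\rho_{uv}=\rho_{vu}\ge1/H$ be the probability that the walk from $u$ dies before it has visited $v$ and returned to $u$. Introduce a dummy target $\partial$ that is never reached, with $e_\partial=0$ and $\rho_{u\partial}=1$. Let $q_{uv}$ be the least power of two that is at least $\min(1,2\rho_{uv})$. Define the *base vectors*

$$B_{uv}=e_u-(1-q_{uv})e_v .$$

Then $B_{u\partial}=e_u$, $m(B_{uv})=q_{uv}$, and $\rho_{uv}\le q_{uv}\le\min(1,4\rho_{uv})$. Let $\mathcal B$ consist of all vectors $e_u-(1-q)e_v$ with $q\in[1/H,1]$ a power of two.

Put $\varepsilon=1/(128n^2L)$. Let $\Gamma$ consist of $0$ and the integer powers of $1+\varepsilon$ in $[\varepsilon/(2H),2]$. A *grid vector* has the form $\mu e_u+\sum_{v\in Z}p_v(e_u-e_v)$, with $|Z|\le K$, $\mu>0$ and $\mu,p_v\in\Gamma$. Let $\mathcal G$ consist of $\mathcal B$ and all grid vectors. Neither set depends on $\pi$.

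**Lemma 10.** *Let $g=e_u-\sum_{v\in Z}p_ve_v$, where $u\notin Z$, $|Z|\le K$, $p_v\ge0$ and $m(g)\ge1/H$. There are a grid vector $\tilde g$, a number $\alpha\ge1$, and a vector $\hat g=e_u-\sum_{v\in Z}\hat p_ve_v$ with $0\le\hat p_v\le p_v$, such that the following holds. The differences $\tilde g-g$ and $\alpha\hat g-\tilde g$ are nonnegative combinations of at most $K+1$ and $K$ base vectors, respectively, and*

$$m(\alpha\hat g-g)\le\varepsilon\Big(4n\,m(g)+12\sum_vp_v\rho_{uv}\Big).$$

*Proof.* Round $p_v$ down to $\Gamma$. The error $r_v$ is at most $p_v$ and at most $\varepsilon(p_v+m(g))$. The vector $g'=g+\sum r_vB_{vu}$ has the rounded entries on $Z$ and has mass in $[1/H,1]$. Choose $0\le\theta\le\varepsilon m(g')$ so that $\tilde g=g'+\theta e_u$ has mass in $\Gamma$. Then $\tilde g$ is a grid vector. Set

$$\alpha\hat g=\tilde g+\sum_vr_vB_{uv}=g+\theta e_u+\sum_vr_vq_{uv}(e_u+e_v),$$

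where $\alpha$ is the coefficient of $e_u$. The added mass is at most $\varepsilon m(g)+3\sum r_vq_{uv}$. The claimed bound follows from $q_{uv}\le\min(1,4\rho_{uv})$ and $3K+1\le4n$. ∎

### 5.3 The derivation

*Proof of Theorem 7.* Fix a start $y\in S$ and a target $z\in(S\cup\{\partial\})\setminus\{y\}$, and put $\rho=\rho_{yz}$. We derive $B_{yz}$. Run the walk from $y$ until it steps to $z$, dies, or its word reaches length $L+1$. The words that can occur form a tree under the prefix order. Throughout, $u$ denotes the last letter of the word $\nu$.

**Exact identities.** Start the process at a word $\nu$ with $|\nu|\le L$, and follow it as long as $\nu$ is a prefix of its word. Let $c^0_\nu$ be the expected number of visits to $\nu$. Let $p^0_\nu(v)$ be the probability that this period ends with a step to $v$ which either reaches the target or erases the last letter of $\nu$. For $|\nu|=L+1$ put $p^0_\nu=0$.

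If $p^0_\nu(v)>0$, then $v\ne u$, and either $v=z$ or $u\in C_v$. There are at most $K$ such states. With $g^0_\nu=e_u-\sum_vp^0_\nu(v)e_v$, conditioning on the first step gives

$$g^0_\nu=c^0_\nu\Big(F_u+\sum_{\text{children }\nu x}Q(u,x)\,g^0_{\nu x}\Big). \tag{7}$$

Indeed, the coefficient of $e_u$ in the parentheses is one minus the probability of returning to $\nu$, which equals $1/c^0_\nu$. For $v\ne u$, the coefficient of $-e_v$ is the probability of ending at $v$ before such a return.

**Rounded identities.** For $|\nu|=L+1$ put $\hat g_\nu=e_u$. Working up the tree, define

$$g_\nu=c_\nu\Big(F_u+\sum_{\text{children }\nu x}Q(u,x)\,\hat g_{\nu x}\Big)=e_u-\sum_{v\ne u}p_\nu(v)e_v, \tag{8}$$

where $c_\nu$ makes the coefficient of $e_u$ equal to one. Obtain $\tilde g_\nu,\alpha_\nu,\hat g_\nu$ from Lemma 10. Comparing (8) with (7) shows inductively that $1\le c_\nu\le c^0_\nu$ and $0\le p_\nu\le p^0_\nu$. Also $m(g_\nu)\ge1/H$, so the lemma applies at every step.

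Give the one-letter word $(y)$ weight $W_{(y)}=1$, and put $W_{\nu x}=W_\nu c_\nu Q(u,x)/\alpha_\nu$. Then $W_\nu\le W^0_\nu$, where $W^0_\nu$ is the expected number of times that the process creates $\nu$. For $|\nu|\le L$ we have

$$W_\nu\hat g_\nu=\frac{W_\nu c_\nu}{\alpha_\nu}F_u+\frac{W_\nu}{\alpha_\nu}(\alpha_\nu\hat g_\nu-g_\nu)+\sum_xW_{\nu x}\hat g_{\nu x}. \tag{9}$$

Summing (9) over the tree expresses $\hat g_{(y)}$ as a nonnegative combination of the vectors $F_u$ and of base vectors. The vectors $F_u$ contribute mass at most $\sum W^0_\nu c^0_\nu/H$. This is at most the probability of dying before reaching $z$, and hence at most $\rho$. Let $\Lambda$ be the mass contributed by the base vectors.

**The remainder is small.** For a fixed length $j$ and states $u\ne v$, we claim that

$$\sum_{|\nu|=j,\ \nu\text{ ends in }u}W^0_\nu\,p^0_\nu(v)\le\rho/\rho_{uv}. \tag{10}$$

The left side is the expected size of a family of disjoint passages from $u$ to $v$ during one trip from $y$ toward $z$. The unstopped walk makes at most $1/\rho_{uv}$ disjoint passages in expectation, because each passage after the first requires a round trip from $v$ through $u$. The same walk begins $1/\rho$ trips from $y$ toward $z$ in expectation: one at time $0$, and one on returning to $y$ after each completed trip. The strong Markov property now gives (10).

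By (9), we also have $\sum_{|\nu|=j}(W_\nu/\alpha_\nu)m(g_\nu)\le m(\hat g_{(y)})\le\rho+\Lambda$. Lemma 9 bounds the contribution of the words of length $L+1$. Applying Lemma 10 and (10) at the other lengths, we obtain

$$\Lambda\le\frac1{8H}+\varepsilon L\big(4n(\rho+\Lambda)+12n^2\rho\big)\le\frac\rho4+\frac\Lambda{32}.$$

Hence $\Lambda\le\rho/2\le q_{yz}/2$.

The first letter of the word is never erased, so $\hat g_{(y)}=e_y-pe_z$ for some $p\ge0$. Its mass is at most $\min(1,2\rho)\le q_{yz}$. Therefore

$$B_{yz}=\hat g_{(y)}+\big(q_{yz}-m(\hat g_{(y)})\big)e_z, \tag{11}$$

and the last coefficient is nonnegative.

**Lifetimes.** Take a symbol for every $B_{yz}$, and one for every $\tilde g_\nu$ in the tree of every pair $(y,z)$. Their identities are (11) and $\tilde g_\nu=g_\nu+(\tilde g_\nu-g_\nu)$, with $g_\nu$ expanded by (8). Each $\hat g$ that occurs is a unit vector, or is written by Lemma 10 using one grid vector and at most $K$ base vectors. Every word has at most two children, so this is a derivation with $r=3K+3$.

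From a grid symbol, the chain terminates or reaches a base symbol within $L$ steps. From $B_{yz}$, it enters the remainder with probability $\Lambda/q_{yz}\le1/2$. Otherwise, within $L+1$ steps, it terminates or moves to $B_{z\partial}=e_z$ through the last term of (11). For the target $\partial$ that term vanishes, so from $B_{z\partial}$ the chain terminates within $L+1$ steps with probability at least $1/2$.

From any symbol, the chain thus terminates within $3(L+1)$ steps with probability at least $1/4$. All lifetimes are at most $12(L+1)$.

We apply Lemma 3 with $T=24(L+1)$. Since $n=O(N\log N)$, we have $T=O(N^4\log H)$. Finally, $r=O(\log N)$, $|\mathcal B|=(N\log_2H)^{O(1)}$ and $|\mathcal G|=(N\log_2H)^{O(\log N)}$, which gives the size bound. ∎

## 6 Discussion

We studied which horizons can describe a given feature expectations polytope. In the worst case, descriptions of polynomial size retain the horizon up to a factor $H^{o(1)}$, while descriptions of quasi-polynomial size need only $O(N^4\log H)$. In the latter, value iteration halves its error every $O(N^4\log H)$ sweeps for every reward. Lemma 3 converts the resulting policies back to occupancy measures of the original MDP. These are results about representation, and we do not claim a faster planner than linear programming.

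The lower bound requires exact equivalence and uses as many features as there are state-action pairs. We do not know whether a constant number of features, or a coarse approximation of the polytope, allows a short horizon at polynomial size. It also remains to determine the trade-off between the sizes $N^{\log N/\log\log N}$ and $N^{\log N}$.
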